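# A direct hardness proof for scenario grouping in chance-constrained programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile bound of a finite-scenario chance-constrained program can be tightened by partitioning the scenarios into groups of size at most $P$. Deng, Jia, Ahmed, Lee and Shen show that finding the best partition is $\mathcal{NP}$-hard for every $P\ge 3$. Their argument relies on the $\mathcal{NP}$-completeness of partitioning a graph into copies of a fixed graph. In this paper, we give a short proof that starts from satisfiability and uses no other hardness result. A single construction serves all $P\ge 3$, and it produces an explicit chance-constrained linear program whose group subproblems are solved by inspection. It also shows that, unless $\mathcal P=\mathcal{NP}$, the best bound for $P\ge3$ cannot be approximated in polynomial time within any positive factor.

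**Key words:** chance-constrained programming; quantile bounds; scenario grouping; computational complexity; satisfiability

## 1 Introduction

A chance-constrained program has the form

$$
\begin{aligned}
\min\quad & c^\top x\\
\text{s.t.}\quad & \mathbb P\{x\in\mathcal F(\xi)\}\ge 1-\epsilon\\
& x\in\mathcal X\subseteq\mathbb R^d,
\end{aligned}
\tag{1}
$$

where $\mathcal X$ is a deterministic region, $\mathcal F(\xi)$ depends on a random parameter $\xi$, and $\epsilon\in(0,1)$ is the permitted risk. When $\xi$ has finite support, one can solve a subproblem for each scenario and take a suitable quantile of the optimal values as a lower bound [Song et al., 2014, Ahmed et al., 2017]. Subproblems that combine several scenarios can give a better bound.

Deng et al. [2020] ask for the best such bound when each group has at most $P$ scenarios, and they call this problem QGP. Their Theorem 1 states that QGP is $\mathcal{NP}$-hard for $P\ge3$. Their proof is a reduction from `Partition into Isomorphic Subgraphs`, so its combinatorial work is done by a theorem of Kirkpatrick and Hell [1983].

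In this paper, we prove the same theorem directly from satisfiability. Each Boolean variable becomes an even cycle whose edges are labeled alternately by its two literals. The scenarios are the vertices and the clauses. A group has value one exactly when it contains a clause and both ends of an edge labeled by a literal of that clause. The only fact about graphs that we need is that a perfect matching of a cycle uses every second edge.

Section 2 defines QGP and compares our argument with earlier work. Section 3 contains the proofs, and Section 4 concludes. Appendix A gives a small example.

## 2 Preliminaries and Literature on the Complexity of Grouping

### 2.1 Quantile bounds and the grouping problem

Let (1) have $K$ equally likely scenarios with regions $\mathcal F_1,\dots,\mathcal F_K$, and put $K':=\lfloor\epsilon K\rfloor$. The *value* of a set $G$ of scenarios is the optimum of its *group subproblem*,

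$$
\phi(G):=\min\{c^\top x:\ x\in\mathcal X,\ x\in\mathcal F_k\ \ \forall k\in G\}.
\tag{2}
$$

A *grouping* is a partition of the scenarios into $N\ge K'+1$ nonempty groups $G_1,\dots,G_N$, each of size at most $P$. Its *quantile bound* is the $(K'+1)^{\text{th}}$ largest of $\phi(G_1),\dots,\phi(G_N)$. This is a lower bound for (1), because a feasible point violates at most $K'$ scenarios and so satisfies at least one of any $K'+1$ groups.

QGP asks for a grouping with the largest quantile bound. The number $N$ is prescribed in model (6) of Deng et al. [2020], whereas their Definition 1 leaves it free. Our results hold under both conventions.

### 2.2 Literature on the complexity of grouping

Ryan et al. [2016] study optimal grouping for expectation-based stochastic programs. They prove $\mathcal{NP}$-hardness for their objective, which differs from the quantile bound, and they solve a special case by matching. Roland et al. [2023] solve chance-constrained programs by adaptively refining and merging groups.

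The only earlier hardness proof for QGP that we know is that of Deng et al. [2020]. For each $P$, they take a graph $H$ on $P$ vertices and give a group value one if it induces a copy of $H$ in an input graph, and value zero otherwise. We keep two of their ideas: using values zero and one, and choosing $K'$ so that the groups of value one must exhaust the scenarios. Our proof differs in three respects.

- **It uses one reduction in place of a chain.** The Kirkpatrick–Hell theorem is proved by gadgets depending on $H$, starting from multidimensional matching, whose hardness is in turn derived from satisfiability. We need neither intermediate result.
- **It does not depend on $P$.** The same instance works for every $P\ge3$, including $P=K$, where the size limit disappears.
- **It exhibits the program.** Deng et al. prescribe the group values without giving $c$, $\mathcal X$ and $\mathcal F_k$ that realize them in (2). We write these down.

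Recording a truth value by the two ways of covering an even ring is a classical device. It appears in the textbook reduction to three-dimensional matching [Garey and Johnson, 1979, Theorem 3.2], and our construction is a pared-down form of that reduction. The textbook version has separate elements for copies of literals, and three kinds of triples, for truth setting, clause testing and garbage collection. We attach clauses directly to the edges of the ring and use always-true clauses to collect the garbage. This removes the literal elements and leaves one kind of triple. Related hardness results for matchings with side constraints are due to Itai et al. [1978] and, on unions of cycles, to Le and Pfender [2013].

## 3 Complexity of Optimization-based Scenario Grouping

Section 3.1 treats $P=2$ for completeness and is not used afterwards. Section 3.2 contains the whole hardness proof, and Section 3.3 records its consequences.

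### 3.1 QGP with $P=2$

The following result, and the idea of proving it by matching, are due to Deng et al. [2020, Proposition 1]. We use the fact that a maximum-weight perfect matching can be found in polynomial time [Edmonds, 1965].

**Proposition 1** *Suppose that $\phi(G)$ is computable in polynomial time whenever $|G|\le2$. Then an optimal grouping for $P=2$ can be found in polynomial time.*

**Proof:** Fix $N$, trying every feasible value if it is free. A grouping then has exactly $2N-K$ singletons. Form a graph on the $K$ scenarios and $2N-K$ dummy vertices. Join any two scenarios $k,l$ by an edge of value $\phi(\{k,l\})$, and join each scenario $k$ to every dummy by an edge of value $\phi(\{k\})$. Deleting the dummies turns a perfect matching into a grouping, and every grouping arises in this way.

Given $B$, assign weight one to the edges of value at least $B$ and weight zero to the others. A quantile bound of at least $B$ is attainable exactly when some perfect matching has weight at least $K'+1$. It suffices to try each of the $O(K^2)$ edge values as $B$. □

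### 3.2 QGP with $P\ge3$

We reduce the second of the following problems to the first.

**Definition 1** `QGP-P`: *For an instance of QGP with size limit $P$ and a number $B$, decide whether some grouping has quantile bound at least $B$.*

**Definition 2** `SAT`: *Let $z_1,\dots,z_q$ be Boolean variables, and let $C_1,\dots,C_m$ be clauses, that is, sets of literals $z_i$ or $\bar z_i$. Decide whether some truth assignment makes at least one literal of every clause true.*

`SAT` is $\mathcal{NP}$-complete [Cook, 1971]. This is the only result cited in the proof.

**Theorem 1** *For every $P\ge3$, QGP is $\mathcal{NP}$-hard. This holds even when $\mathcal X$ is a polytope, each $\mathcal F_k$ is a half-space, and every group has value zero or one.*

**Proof:** Take an instance of `SAT` with $q\ge1$ and $m\ge2$, repeating a clause if necessary. Put $N:=qm$, and append clauses $C_{m+1},\dots,C_N$, each consisting of all $2q$ literals.

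**(i) Construction.** For each variable $z_i$, take a separate cycle on $2m$ vertices and label its edges alternately $z_i$ and $\bar z_i$. The scenarios are the $2N$ vertices and the $N$ clauses (distinguished by their indices), so $K=3N$. Call a triple $\{u,v,C_j\}$ *admissible* if $uv$ is an edge whose label belongs to $C_j$.

The program has a variable $x_k$ for each scenario and one more variable $t$. It minimizes $t$, with

$$
\begin{aligned}
\mathcal X&:=\Big\{(x,t)\in[0,1]^{K+1}:\ t\ge\sum_{k\in T}x_k-2\ \text{ for every admissible } T\Big\},\\
\mathcal F_k&:=\{(x,t):\ x_k\ge1\}.
\end{aligned}
\tag{3}
$$

Set $B:=1$ and $\epsilon:=(N-1)/(3N)$, so that $K'+1=N$. The all-ones point is feasible. There are at most $2N^2$ admissible triples, so the construction takes polynomial time. In the subproblem of a group $G$, it is optimal to let $x$ be the indicator vector of $G$. Hence

$$
\phi(G)=\begin{cases}1&\text{if $G$ contains an admissible triple,}\\ 0&\text{otherwise.}\end{cases}
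\tag{4}
$$

**(ii) From an assignment to a grouping.** Take a satisfying assignment. The $N$ edges with true labels cover every vertex exactly once. Give each of $C_1,\dots,C_m$ in turn an unused edge labeled by one of its true literals. This is possible because every literal labels $m$ edges. Give the remaining $N-m$ true edges to the appended clauses, one each. The scenarios are now partitioned into $N$ admissible triples. Since $P\ge3$, this is a grouping, and its quantile bound is one.

**(iii) From a grouping to an assignment.** Take a grouping with quantile bound at least one. By (4), $N$ of its groups each contain an admissible triple. These $N$ triples are disjoint, so they partition the $3N$ scenarios. Their edges therefore cover every vertex exactly once. On each cycle they must be every second edge, so they all have the same label. Make that literal true. Every clause lies in one of the triples, and so it contains a true literal. □

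### 3.3 Consequences of the construction

**Corollary 1** *Fix $P\ge3$ and a rational risk level $\epsilon\in(0,1)$. For chance-constrained linear programs, and also for chance-constrained 0-1 programs, it is strongly $\mathcal{NP}$-hard to distinguish instances of QGP with optimal value one from those with optimal value zero. Hence, unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm always finds a grouping that attains a positive fraction of the optimal bound.*

**Proof:** The coefficients in (3) are integers of absolute value at most two, and (4) is unchanged when all variables are binary. It remains to adjust the risk level.

Let $a:=\lceil 3N/(1-\epsilon)\rceil$, so that $\epsilon(3N+a)<a$. Let $b$ be the least positive integer with $\epsilon(3N+a+b)\ge N+a-1$. Both $a$ and $b$ are $O(N)$. Keep the variables and the set $\mathcal X$ of (3). Add $a$ scenarios with the constraint $t\ge1$ and $b$ scenarios with the redundant constraint $t\ge0$. If the number of groups is prescribed, set it to $N+a+b$. Since $\epsilon<1$ and $b$ is minimal, we now have $K'+1=N+a$. Every group still has value zero or one.

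If the formula is satisfiable, the triples of step (ii), together with the new scenarios as singletons, give bound one. Conversely, among any $N+a$ groups of value one, at most $a$ contain a scenario $t\ge1$. At least $N$ therefore contain admissible triples, and step (iii) gives a satisfying assignment. □

**Remark 1** A stronger citation gives hardness even for additive group values. `3-Partition` asks whether positive integers $a_1,\dots,a_{3N}\in(B/4,B/2)$ with total $NB$ can be split into $N$ sets of sum $B$, which are necessarily triples. It is strongly $\mathcal{NP}$-complete [Garey and Johnson, 1979, Problem SP15]. Take $c_k=a_k$, $\mathcal X=[0,1]^{3N}$, $\mathcal F_k=\{x:x_k\ge1\}$ and $K'=N-1$. Then $\phi(G)=\sum_{k\in G}a_k$, so for $P\ge3$ the groupings with bound at least $B$ are exactly the required splittings. This argument leaves the combinatorial work to the cited theorem, which is why we did not use it for Theorem 1.

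## 4 Conclusion

We derived the $\mathcal{NP}$-hardness of optimal scenario grouping for all $P\ge3$ from one explicit reduction from satisfiability. The group subproblems in the reduction have closed-form solutions, so the hardness comes entirely from choosing the groups. The construction uses a decision variable for each scenario. It therefore does not settle the complexity of QGP for linear programs of fixed dimension, which is a natural question for further study.

## References

S. Ahmed, J. Luedtke, Y. Song, and W. Xie. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. *Mathematical Programming*, 162(1–2):51–81, 2017.

S. A. Cook. The complexity of theorem-proving procedures. In *Proceedings of the Third Annual ACM Symposium on Theory of Computing*, pages 151–158, 1971.

Y. Deng, H. Jia, S. Ahmed, J. Lee, and S. Shen. Scenario grouping and decomposition algorithms for chance-constrained programs. Manuscript dated February 3, 2020.

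J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, San Francisco, 1979.

A. Itai, M. Rodeh, and S. L. Tanimoto. Some matching problems for bipartite graphs. *Journal of the ACM*, 25(4):517–525, 1978.

D. G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM Journal on Computing*, 12(3):601–609, 1983.

V. B. Le and F. Pfender. Complexity results for rainbow matchings. arXiv:1312.7253, 2013.

M. Roland, A. Forel, and T. Vidal. Adaptive partitioning for chance-constrained problems with finite support. arXiv:2312.13180, 2023.

K. Ryan, S. Ahmed, S. S. Dey, and D. Rajan. Optimization driven scenario grouping. Optimization Online preprint 5366, 2016.

Y. Song, J. R. Luedtke, and S. Küçükyavuz. Chance-constrained binary packing problems. *INFORMS Journal on Computing*, 26(4):735–747, 2014.

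## A An Example of the Reduction in Theorem 1

**Example 1** Let $C_1=\{z_1,z_2\}$ and $C_2=\{\bar z_1\}$. Then $N=4$, $K=12$ and $K'=3$, and the appended clauses $C_3,C_4$ contain all four literals.

The cycle of $z_1$ is $u_1u_2u_3u_4$. Its edges $u_1u_2$ and $u_3u_4$ have label $z_1$, and the other two have label $\bar z_1$. The cycle $v_1v_2v_3v_4$ of $z_2$ is labeled in the same way. Making $z_1$ false and $z_2$ true gives the grouping

$$
\{v_1,v_2,C_1\},\qquad\{u_2,u_3,C_2\},\qquad\{u_4,u_1,C_3\},\qquad\{v_3,v_4,C_4\}.
$$

All four groups are admissible triples, so the quantile bound is one.
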